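# Dimension-Free Accuracy of Pessimistic Fisher Information Approximations for Limiter Arrays with Well-Conditioned Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how much Fisher information is missed by moment-based lower bounds. For an array of nonlinear sensors with correlated inputs, such bounds replace an exact information $F_Z$ which, already for hard limiters, involves exponentially many orthant probabilities. Let $S_k$ be the best bound obtainable from sums of statistics that involve at most $k$ outputs each. For hard limiters it is determined by the output moments up to order $2k$. For monotone devices and a Gaussian input whose covariance matrix has condition number at most $\kappa$, we prove that $S_k\le F_Z\le S_k+\varepsilon F_Y$, where $F_Y$ is the information at the input. The order $k$ is large, but depends only on $\kappa$ and $\varepsilon$. It does not depend on the number of sensors, on the thresholds, or on how the parameter enters the mean and the covariance. Neither monotonicity nor the bound on the condition number can be dropped. With a well-conditioned input, $n$ squaring devices can retain almost all the information while $S_k=0$ up to order $cn/\ln n$. For limiters, the required order grows at least like a power of $\kappa$.

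**Index Terms.** Cramér-Rao lower bound, Fisher information lower bound, hard limiter, low-degree polynomials, method of moments, sensor arrays, squaring device.

## I. Introduction

Consider a receiver with $n$ sensors whose analog input $Y\in\mathbb R^n$ has a density $q(y;\theta)$ with an unknown real parameter $\theta$. Each input $Y_i$ passes through a memoryless nonlinear device, and only the outputs $Z=(Z_1,\dots,Z_n)$ are recorded. The designer needs to know how much of the information about $\theta$ survives.

For correlated inputs this is hard to determine. With a Gaussian input and hard limiters, the likelihood consists of $2^n$ orthant probabilities of dimension $n$. Such systems are therefore assessed through lower bounds computed from a few output moments. A small value of such a bound may, however, be the fault of the receiver or of the bound. We give conditions under which the second possibility is excluded, however large the array.

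### A. The Fisher Information of a Nonlinear Array

All expectations are taken at a fixed operating point $\theta$, at which the input model is assumed differentiable in quadratic mean with score $\ell=\partial_\theta\ln q(Y;\theta)$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $Z_T=(Z_i)_{i\in T}$. The letters $c,C$ denote positive absolute constants.

The score of an observation derived from $Y$ by a mechanism free of $\theta$ is the conditional expectation of $\ell$ [6]. The Fisher information at the input and at the output is therefore

$$F_Y=\|\ell\|^2,\qquad F_Z=\|\mathrm E[\ell\mid Z]\|^2. \tag{1}$$

The quality of the array is measured by the ratio $\chi=F_Z/F_Y$.

### B. Pessimistic Approximations

For a single sensor, Stein and Nossek [1] bound $F_Z$ from below through the mean, variance, skewness and kurtosis of the output, improving on [2]. Their measure is the squared norm of the projection of the score onto the quadratic polynomials in $Z$. Bounds of this kind go back at least to [3], and multivariate versions are given in [4], [5].

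For an array, let $\mathcal P_k$ be the closed linear span of the square-integrable functions of $Z_T$ with $|T|\le k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$. The pessimistic approximation of order $k$ is

$$S_k=\|\Pi_k\ell\|^2=\sup_{\phi\in\mathcal P_k}\frac{(\mathrm E[\phi\ell])^2}{\operatorname{var}\phi}\le F_Z. \tag{2}$$

For hard limiters $Z_i=\operatorname{sign}Y_i$, collect the products $\prod_{i\in T}Z_i$ with $1\le|T|\le k$ in a vector with mean $\mu(\theta)$ and covariance matrix $\Gamma(\theta)$. Then

$$S_k=(\partial_\theta\mu)^{\mathsf T}\,\Gamma^{-1}\,\partial_\theta\mu. \tag{3}$$

This is the bound of [4] for these statistics. It involves only orthant probabilities of dimension at most $2k$.

### C. Accuracy of the Approximations

The evidence in [1], [4] that such bounds are accurate comes from examples and from exponential families. For a fixed model, polynomial bounds converge when the polynomials are dense; see [3], [7] for related results. Convergence for a fixed model says little about arrays, since $S_n=F_Z$ holds trivially. Other accuracy results concern particular regimes, such as latent-variable models at low signal-to-noise ratio [8] and rank-one matrix estimation [9].

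Dimension-free polynomial approximation is now known under strongly log-concave measures [10], a class which excludes quantized outputs. The closest work to ours is that of Chandrasekaran, Gaitonde, Moitra and Vasilyan [11]. They obtain low-degree approximations of noise-stable functions under non-product measures from a decay property of functions orthogonal to the low-degree polynomials. We are not aware of an earlier result showing that $S_k$ converges to the Fisher information of a correlated quantized array uniformly in its size.

### D. Contribution and Outline

Let the input be Gaussian with a covariance matrix of condition number at most $\kappa$, and let the devices be monotone. For $0<\varepsilon<1$ we prove

$$S_k\le F_Z\le S_k+\varepsilon F_Y \tag{4}$$

whenever

$$k\ge k(\kappa,\varepsilon):=\kappa\left(\frac{24\kappa^2}{\varepsilon}\right)^{2\kappa}\ln\frac4\varepsilon . \tag{5}$$

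Statistics of a fixed order thus determine $\chi$ to within $\varepsilon$ for all such arrays. No stationarity, sparsity or randomness of the covariance matrix is needed.

Section II derives a more general statement by erasing a small random fraction of the outputs. Erasure destroys every statistic orthogonal to $\mathcal P_k$, but hardly changes the score. This scheme is the one used in [11]. The estimates of Sections II-A and II-B are variants of known ones and are proved for completeness. The step specific to our problem is the stability of the score in Section II-C.

Section III treats Gaussian inputs and hard limiters. Sections IV and V show that (4) fails for squaring devices and that the order must depend on $\kappa$. Section VI gives applications.

## II. Dimension-Free Error Bound

We work under two assumptions.

**(A1)** At the operating point, $q=e^{-V}$ with $V$ smooth and $\kappa^{-1}I\preceq\nabla^2V\preceq I$.

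**(A2)** Given $Y$, the outputs are independent and the law of $Z_i$ depends only on $Y_i$. Each device either is a monotone function of $Y_i$, or has a finite alphabet and transition probabilities $w_i(z\mid y)$ that are log-concave in $y$.

A monotone device with finitely many levels is also of the second kind, because its transition probabilities are indicators of intervals. Until the end of Section II-D, all alphabets are finite. For a continuously differentiable function $f$ of $Y$, put

$$M(f)=\max\{\operatorname{var}f,\ \tfrac12\mathrm E|\nabla f|^2\}.$$

### A. Correlation Among the Sensors

Given $Y_A$ and $Z_R$, the remaining inputs have a law $\nu$ with density proportional to

$$e^{-V(y)}\prod_{i\in R\setminus A}w_i(z_i\mid y_i).$$

We show that every such law satisfies

$$\operatorname{var}_\nu f\le\kappa\,\mathrm E_\nu|\nabla f|^2, \tag{6}$$

$$\operatorname{var}_\nu\sum_i\phi_i(Y_i)\le\kappa\sum_i\operatorname{var}_\nu\phi_i(Y_i), \tag{7}$$

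$$\sum_i\operatorname{var}_\nu\mathrm E_\nu[f\mid Y_i]\le\kappa\operatorname{var}_\nu f. \tag{8}$$

Sums and gradients run over $i\notin A$. The function $f$ is Lipschitz in (6), and the functions in (7) and (8) are square-integrable. Inequality (7) is a form of spectral independence [15] and is closely related to the bounds for the Gibbs sampler in [16]. We use the $L^2$ method of [17].

First convolve each $w_i$ with a narrow Gaussian kernel. The resulting weights are smooth, positive, log-concave and at most one. They converge to $w_i$ almost everywhere as the kernel shrinks. By dominated convergence, and truncation of the $\phi_i$, it suffices to prove (6) and (7) for such weights.

Then $\nu=e^{-W}$ with $\nabla^2W=\nabla^2V+D$, where $D\succeq0$ is diagonal. Inequality (6) is the Brascamp-Lieb inequality [18]. Moreover,

$$\operatorname{diag}(\nabla^2W)\preceq I+D\preceq\kappa\nabla^2W. \tag{9}$$

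Let $L_i=\partial_i^2-(\partial_iW)\partial_i$ and $L=\sum_iL_i$. For smooth compactly supported $u$, integration by parts and (9) give

$$
\begin{aligned}
\sum_i\mathrm E_\nu(L_iu)^2&=\sum_i\mathrm E_\nu\big[(\partial_i^2u)^2+(\partial_i^2W)(\partial_iu)^2\big]\\
&\le\kappa\,\mathrm E_\nu\Big[\sum_{i,j}(\partial_i\partial_ju)^2+\nabla u^{\mathsf T}(\nabla^2W)\nabla u\Big]=\kappa\,\mathrm E_\nu(Lu)^2 .
\end{aligned}
$$

Let $\phi=\sum_i\phi_i(Y_i)$ with centered summands. The function $L_iu$ is orthogonal to every function that does not depend on $y_i$. Hence

$$\mathrm E_\nu[\phi Lu]=\sum_i\mathrm E_\nu[\phi_iL_iu]\le\Big(\kappa\sum_i\mathrm E_\nu\phi_i^2\Big)^{1/2}\big(\mathrm E_\nu(Lu)^2\big)^{1/2}.$$

The functions $Lu$ are dense among the centered functions in $L^2(\nu)$ [19, Lemma 3], which proves (7).

For (8), take $\phi_i=\mathrm E_\nu[f\mid Y_i]-\mathrm E_\nu f$. Then $\sum_i\mathrm E_\nu\phi_i^2=\operatorname{cov}_\nu(f,\phi)$, and the Cauchy-Schwarz inequality together with (7) gives the claim.

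Inequality (7) carries over to the outputs:

$$\operatorname{var}\Big(\sum_{i\notin R}\phi_i(Z_i)\,\Big|\,Z_R\Big)\le\kappa\sum_{i\notin R}\operatorname{var}\big(\phi_i(Z_i)\mid Z_R\big). \tag{10}$$

To see this, condition additionally on $Y$. The conditional variances add by (A2), and the sum of the conditional means is covered by (7).

### B. Decay of High-Order Statistics Under Erasure

The following estimate is a counterpart, for erasures, of the monotonicity argument in [12]. It is related to the analysis of higher-order random walks in [13], [14].

Let $h\ne0$ be a function of $Z$ orthogonal to $\mathcal P_k$. Put

$$h_R=\mathrm E[h\mid Z_R],\qquad a(R)=\|h_R\|^2,\qquad g(p)=\mathrm E_p\,a(R),$$

where $\mathrm E_p$ averages over a set $R$ containing each index independently with probability $p$. The function $g$ is a polynomial and is positive on $(0,1]$. Since $a(R)=0$ for $|R|\le k$, it vanishes at zero to order at least $k+1$. Differentiation gives

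$$
\begin{aligned}
pg'&=\mathrm E_p\sum_{i\in R}\big[a(R)-a(R\setminus i)\big],\\
(1-p)g'&=\mathrm E_p\sum_{i\notin R}\big[a(R\cup i)-a(R)\big],\\
p^2g''&=\mathrm E_p\sum_{i,j\in R,\ i\ne j}a_{ij}(R),
\end{aligned}
\tag{11}
$$

with $a_{ij}(R)=a(R)-a(R\setminus i)-a(R\setminus j)+a(R\setminus\{i,j\})$.

Consider $u_R=\sum_{i\in R}(h_R-h_{R\setminus i})$. By (11),

$$\mathrm E_p\mathrm E[h_Ru_R]=pg'. \tag{12}$$

In the expansion of $\mathrm E_p\|u_R\|^2$, the diagonal terms also contribute $pg'$. For the other terms, write $\Delta_i^J=h_{J\cup i}-h_J$. With $J=R\setminus\{i,j\}$,

$$\mathrm E\big[(h_R-h_{R\setminus i})(h_R-h_{R\setminus j})\big]=a_{ij}(R)+\mathrm E[\Delta_i^J\Delta_j^J].$$

Given $Z_J$, the variable $\Delta_i^J$ is a centered function of $Z_i$. Therefore (10) yields

$$\sum_{i,j\notin J,\ i\ne j}\mathrm E[\Delta_i^J\Delta_j^J]\le(\kappa-1)\sum_{i\notin J}\big[a(J\cup i)-a(J)\big].$$

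The set $J\cup\{i,j\}$ is $p^2/(1-p)^2$ times as likely as $J$. Using (11) once more, we obtain

$$\mathrm E_p\|u_R\|^2\le pg'+p^2g''+(\kappa-1)\frac{p^2g'}{1-p}. \tag{13}$$

By (12) and the Cauchy-Schwarz inequality, $(pg')^2\le g\,\mathrm E_p\|u_R\|^2$. The function $\omega=pg'/g$ therefore satisfies

$$p\omega'=\frac{pg'+p^2g''}{g}-\omega^2\ge-(\kappa-1)\frac{p\,\omega}{1-p}.$$

Thus $\omega(p)(1-p)^{1-\kappa}$ is nondecreasing on $(0,1)$. Its limit at zero is the order of vanishing of $g$, so $\omega(p)\ge(k+1)(1-p)^{\kappa-1}$. Integrating $g'/g\ge\omega$ over $[1-\delta,1]$ gives, for $0<\delta<1$,

$$\mathrm E_{1-\delta}\|h_R\|^2\le e^{-(k+1)\delta^\kappa/\kappa}\,\|h\|^2. \tag{14}$$

### C. Stability of the Information Under Erasure

Let $f$ be a smooth compactly supported function of $Y$. Write $\operatorname{mmse}(\cdot)=\mathrm E\operatorname{var}(f\mid\cdot)$. We bound the increase of this error when a random set $U$ of outputs is erased.

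The conditional mean of $f$ cannot be differentiated with respect to a quantized output. We get around this by hiding $U$ inside a larger random set on which the analog inputs are disclosed.

Fix $0<\delta<\beta<1$. Independently, put each index into $U$ with probability $\delta$, into $A$ with probability $\beta-\delta$, and into $O$ otherwise. Let $B=U\cup A$. An output is redundant once its input is known, so

$$\operatorname{mmse}(Z)\ge\operatorname{mmse}(Z_O,Y_B),\qquad \operatorname{mmse}(Z_{U^c},Y_A)=\operatorname{mmse}(Z_O,Y_A).$$

Consequently,

$$
\begin{aligned}
\operatorname{mmse}(Z_{U^c})-\operatorname{mmse}(Z)\le{}&\big[\operatorname{mmse}(Z_{U^c})-\operatorname{mmse}(Z_{U^c},Y_A)\big]\\
&+\big[\operatorname{mmse}(Z_O,Y_A)-\operatorname{mmse}(Z_O,Y_B)\big].
\end{aligned}
\tag{15}
$$

*The first bracket.* Fix $U$. Let $\rho(t)$ be the average of $\operatorname{mmse}(Z_{U^c},Y_A)$ when $A$ contains each index of $U^c$ independently with probability $t$. Differentiating as in (11) and applying (8) gives

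$$-(1-t)\rho'(t)\le\kappa\rho(t).$$

Hence $\rho(t)\ge(1-t)^\kappa\rho(0)\ge(1-\kappa t)\rho(0)$. In (15) we have $t=(\beta-\delta)/(1-\delta)\le\beta$. The average of the first bracket is thus at most $\kappa\beta\operatorname{var}f$.

*The second bracket.* Let $G=\mathrm E[f\mid Z_O,Y_B]$, regarded as a function of $y_B$. For a unit vector $v$ supported on $B$, differentiation under the integral gives

$$\partial_vG=\mathrm E[\partial_vf\mid Z_O,Y_B]-\operatorname{cov}(f,\partial_vV\mid Z_O,Y_B).$$

By (A1), $\partial_vV$ is 1-Lipschitz. Applying (6) to both arguments of the covariance, we get

$$|\nabla_BG|^2\le(1+\kappa)^2\,\mathrm E\big[|\nabla f|^2\mid Z_O,Y_B\big]. \tag{16}$$

The second bracket equals $\mathrm E\operatorname{var}(G\mid Z_O,Y_A)$. By (6), this is at most $\kappa\,\mathrm E|\nabla_UG|^2$.

The function $G$ depends on the set $B$, but not on how $B$ is split into $U$ and $A$. Given $B$, each of its indices belongs to $U$ with probability $\delta/\beta$. By (16), the average of the second bracket is at most

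$$\kappa(1+\kappa)^2\frac\delta\beta\,\mathrm E|\nabla f|^2\le8\kappa^3\frac\delta\beta\,M(f).$$

Choosing $\beta=3\kappa\sqrt\delta$ and writing $R=U^c$, we arrive at

$$\mathrm E_{1-\delta}\big\|\mathrm E[f\mid Z]-\mathrm E[f\mid Z_R]\big\|^2\le6\kappa^2\sqrt\delta\,M(f). \tag{17}$$

If $3\kappa\sqrt\delta\ge1$, then (17) holds trivially, because its left side is at most $\operatorname{var}f$.

### D. Combination of the Estimates

Put $\psi=\mathrm E[f\mid Z]-\mathrm Ef$, $\psi_R=\mathrm E[\psi\mid Z_R]$ and $h=\psi-\Pi_k\psi$. For every set $R$,

$$\|h\|^2=\mathrm E[h\psi]=\mathrm E[h_R\psi]+\mathrm E[h(\psi-\psi_R)].$$

We average over $R$ with $p=1-\delta$, and bound the first term by (14) and the second by (17). Dividing by $\|h\|$ and squaring gives

$$\|h\|^2\le2\Big(e^{-(k+1)\delta^\kappa/\kappa}+6\kappa^2\sqrt\delta\Big)M(f). \tag{18}$$

For $\delta=(\varepsilon/(24\kappa^2))^2$ and $k\ge k(\kappa,\varepsilon)$, the right side is at most $\varepsilon M(f)$. Cutting off and mollifying extends this to every continuously differentiable $f$ with $M(f)<\infty$.

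It remains to admit monotone devices with infinitely many levels. Follow each of them by nested finite quantizers which, in the limit, generate the $\sigma$-field of its output. The composite devices are monotone with finitely many levels, so the bound applies to them. Note that

$$\|h\|^2=\|\mathrm E[f\mid Z]\|^2-\|\Pi_kf\|^2 .$$

Along the quantizers, the first term converges to its unquantized value by martingale convergence. The second term never exceeds its unquantized value. The bound therefore passes to the limit, and we have proved the following.

**Result 1.** *Assume (A1) and (A2). Let $0<\varepsilon<1$ and $k\ge k(\kappa,\varepsilon)$. For every $n$ and every continuously differentiable $f$ with $M(f)<\infty$,*

$$\big\|\mathrm E[f\mid Z]-\Pi_kf\big\|^2\le\varepsilon M(f).$$

*In particular, if the score is such a function, then $0\le F_Z-S_k\le\varepsilon M(\ell)$.*

## III. Special Cases of the Error Bound

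### A. Gaussian Inputs

Let $Y\sim\mathcal N(m(\theta),\Sigma(\theta))$, with $m$ and $\Sigma$ continuously differentiable. Suppose that $\Sigma$ has condition number at most $\kappa$ at the operating point. A constant gain can be absorbed into the devices, so we may assume $I\preceq\Sigma\preceq\kappa I$. Then (A1) holds.

The score is a centered polynomial of degree at most two in the standard Gaussian vector $\xi=\Sigma^{-1/2}(Y-m)$. Its Hermite expansion gives $\mathrm E|\nabla_\xi\ell|^2\le2F_Y$. Also $|\nabla_y\ell|\le|\nabla_\xi\ell|$, because $\Sigma\succeq I$. Hence $M(\ell)=F_Y$.

**Result 2.** *Let the input be Gaussian as above, with condition number at most $\kappa$, and let the devices satisfy (A2). For every $n$, every $0<\varepsilon<1$ and every $k\ge k(\kappa,\varepsilon)$,*

$$S_k\le F_Z\le S_k+\varepsilon F_Y .$$

For a vector parameter, applying this in every direction gives the same inequalities between the information matrices.

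### B. Hard Limiters with a Parametric Mean

Here the error can also be measured relative to $F_Z$. Let $Z_i=\operatorname{sign}Y_i$, let $\Sigma$ be constant with $I\preceq\Sigma\preceq\kappa I$, and suppose $|m_i|\le\tau\sqrt{\Sigma_{ii}}$ for all $i$. With $s=\partial_\theta m$, the statistic $\phi=\sum_is_iZ_i$ satisfies

$$\mathrm E[\phi\ell]\ge\sqrt{\frac2{\pi\kappa}}\,e^{-\tau^2/2}|s|^2,\qquad\operatorname{var}\phi\le\kappa|s|^2,$$

where the second inequality is (7). Since $F_Y=s^{\mathsf T}\Sigma^{-1}s\le|s|^2$, we get $F_Z\ge 2e^{-\tau^2}F_Y/(\pi\kappa^2)$. Result 2 then gives

$$(1-\varepsilon)F_Z\le S_k\le F_Z\qquad\text{for } k\ge k\Big(\kappa,\frac{2\varepsilon e^{-\tau^2}}{\pi\kappa^2}\Big). \tag{19}$$

## IV. Approximation Quality - Squaring Devices

The squaring device $Z_i=Y_i^2$ is compared with the hard limiter in [1]. It violates (A2). We construct a well-conditioned array in which the information depends on a sign that must be passed along a long chain of sensor blocks. Fix $0<\varepsilon<1$.

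### A. System Model

Let $\operatorname{abs}$ denote the entrywise absolute value. There is an absolute integer $\alpha$ such that, for every $d$, some matrix $H\in\mathbb R^{\alpha d\times2d}$ of operator norm at most $71$ satisfies

$$|\operatorname{abs}(Hx)-\operatorname{abs}(Hx')|\ge\min\{|x-x'|,|x+x'|\} \tag{20}$$

for all $x,x'$. Such estimates are familiar from phase retrieval [20], and the argument is short.

Take a standard Gaussian matrix of this size. For a fixed unit vector $u$, a row has inner product with $u$ smaller than $1/10$ in modulus with probability below $0.08$. The Vapnik-Chervonenkis inequality for half-spaces [21, Sec. 8.3] bounds the expected deviation of the corresponding fraction of rows, uniformly in $u$, by $C/\sqrt\alpha$. For large $\alpha$, with positive probability, this fraction is at most $1/4$ for all $u$ and the matrix has norm at most $5\sqrt{\alpha d}$.

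At least half of the rows are then good for both directions $x-x'$ and $x+x'$. Since $\big||a|-|b|\big|=\min\{|a-b|,|a+b|\}$, multiplying the matrix by $\sqrt{200/(\alpha d)}$ gives (20).

Set

$$d=\lceil C\ln n\rceil,\qquad N=\Big\lfloor \frac n{\alpha d}\Big\rfloor,\qquad\eta=\frac{\sqrt\varepsilon}5,\qquad\sigma=\frac{\eta}{4\sqrt\alpha}.$$

Let $X_0=(1,\dots,1)\in\mathbb R^d$. Let $X_1,\dots,X_N\in\mathbb R^d$ and $W_1,\dots,W_N\in\mathbb R^{\alpha d}$ be independent standard Gaussian vectors. The input of block $t$ is

$$Y^{(t)}=H\begin{pmatrix}X_{t-1}\\X_t\end{pmatrix}+\sigma W_t,\qquad t=1,\dots,N.$$

Any remaining sensors receive independent $\mathcal N(0,\sigma^2)$ noise. The covariance matrix lies between $\sigma^2I$ and $(\sigma^2+2\cdot71^2)I$, so its condition number is at most $C/\varepsilon$.

The parameter $\theta$ is added to one coordinate $X_{N,j}$, chosen below, and the operating point is $\theta=0$. The score of the latent variables is $X_{N,j}$. Therefore

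$$F_Y\le1,\qquad F_Z=1-\mathrm E\operatorname{var}(X_{N,j}\mid Z),\qquad S_k=\|\Pi_kX_{N,j}\|^2. \tag{21}$$

### B. Exact Information

If the constant in $d$ is large enough, then with probability at least $1-3/n$ we have, for all $t$,

$$|W_t|\le2\sqrt{\alpha d},\qquad\tfrac12\sqrt d\le|X_t|\le2\sqrt d. \tag{22}$$

Let $v_t$ be a minimizer of $|\operatorname{abs}(Hv)-\operatorname{abs}(Y^{(t)})|$, chosen as a measurable function of $Z$. Under (22), inequality (20) places one of $\pm v_t$ within $2\sigma|W_t|\le\eta\sqrt d$ of $(X_{t-1},X_t)$.

Start from $\hat X_0=X_0$. Choose the sign of $v_t$ for which its first half is closer to $\hat X_{t-1}$, and let $\hat X_t$ be its second half. Suppose that $|\hat X_{t-1}-X_{t-1}|\le\eta\sqrt d$. The correct sign gives a distance of at most $2\eta\sqrt d$, and the wrong sign gives at least $(1-2\eta)\sqrt d$. As $\eta<1/4$, the correct sign is chosen. By induction, $|\hat X_N-X_N|\le\eta\sqrt d$ under (22).

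Replace $\hat X_N$ by zero whenever its norm exceeds $3\sqrt d$. The Cauchy-Schwarz inequality on the complement of (22) then gives

$$\mathrm E|\hat X_N-X_N|^2\le(\eta^2+Cn^{-1/2})\,d\le\varepsilon d$$

for large $n$. Some coordinate $j$ is thus estimated with mean squared error at most $\varepsilon$. For this $j$, (21) gives $F_Z\ge1-\varepsilon$.

### C. Pessimistic Approximation

A set $T$ of fewer than $N$ sensors misses some block $t$. Reverse the signs of $X_t,\dots,X_N$ and of $W_{t+1},\dots,W_N$. This preserves the law at $\theta=0$, leaves $Z_T$ unchanged, and negates $X_{N,j}$. Hence $\mathrm E[X_{N,j}\mid Z_T]=0$, and $S_k=0$ for $k<N$.

**Result 3.** *For every $0<\varepsilon<1$ and all sufficiently large $n$, there is a Gaussian input with mean affine in $\theta$ and a constant covariance matrix of condition number at most $C/\varepsilon$, such that $n$ squaring devices satisfy, at $\theta=0$,*

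$$1-\varepsilon\le F_Z\le F_Y\le1,\qquad S_k=0\quad\text{for all }k\le cn/\ln n .$$

## V. Approximation Quality - Ill-Conditioned Inputs

We return to monotone devices and show that the order in Result 2 has to depend on $\kappa$.

### A. System Model

Fix $k\ge1$ and $0<\varepsilon<1$, and put $K=k+1$ and $d=K^2$. Let $X\sim\mathcal N(\theta,1)$, with operating point $\theta=0$. For $b=1,\dots,N$, let $U_b\in\mathbb R^d$ and $W_b\in\mathbb R$ be standard Gaussian, all variables being independent.

Each entry of $U_b$ is observed through a smooth limiter as in [1]. This device is strictly increasing, so its output is equivalent to its input. In addition, we observe the hard-limited signals

$$B_b=\operatorname{sign}\big(\mathbf 1^{\mathsf T}U_b+\sigma X+\sigma W_b\big).$$

We will choose $\sigma\le1$ and $N\sigma^2\le1$. The eigenvalues of the input covariance matrix lie between $(1+(d+1)/\sigma^2)^{-1}$ and $1+d+\sigma^2+N\sigma^2$. The condition number is thus at most $CK^4/\sigma^2$. As in (21), we have $F_Y\le1$, $F_Z=1-\mathrm E\operatorname{var}(X\mid Z)$ and $S_k=\|\Pi_kX\|^2$.

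### B. Exact Information

With $r=\sqrt{d+\sigma^2}$, consider the estimator

$$\hat X=\sqrt{\frac\pi2}\,\frac r{N\sigma}\sum_{b=1}^N\big(B_b-\operatorname{sign}(\mathbf 1^{\mathsf T}U_b)\big).$$

Given $X$, the summands are independent with mean $2\Phi(\sigma X/r)-1$, where $\Phi$ is the standard normal distribution function. Each is nonzero with probability at most $\sigma(|X|+1)/K$.

The conditional bias of $\hat X$ is therefore at most $\sigma^2|X|^3$, and its conditional variance is at most $CK(|X|+1)/(N\sigma)$. It follows that

$$F_Z\ge1-C\Big(\sigma^4+\frac K{N\sigma}\Big). \tag{23}$$

### C. Pessimistic Approximation

To bound $S_k$ from above, we construct a small random variable with the same projection onto $\mathcal P_k$ as $X$. This is the duality used for low-degree estimation in [22].

Consider first one block with a fixed offset $t$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Let $Q$ equal $Q_+(u)$ where $t+\mathbf 1^{\mathsf T}u>0$ and $Q_-(u)$ elsewhere. Here $Q_\pm$ are bounded continuous functions of $u_T$ with $|T|\le k$. Then

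$$\partial_t\mathrm EQ=\int(Q_+-Q_-)\,d\lambda,\qquad \lambda(du)=\delta_0(t+\mathbf 1^{\mathsf T}u)\gamma(u)\,du,$$

where $\delta_0$ is the Dirac delta. We move the hyperplane measure $\lambda$ into a half-space without changing its $k$-dimensional marginals.

Let $D_j$ act on measures by adding to coordinate $j$ an independent variable uniform on $[0,1/d]$. Let $\lambda_m$ be the average of $(\prod_{j\in J}D_j)\lambda$ over all sets $J$ of size $m$. Shifts outside $T$ do not affect $Q_+$, so

$$\int Q_+\,d\lambda_m=\sum_{I\subseteq T}\Pr(I\subseteq J)\int Q_+\,d\Big(\prod_{j\in I}(D_j-\mathrm{id})\lambda\Big).$$

This is a polynomial in $m$ of degree at most $k$. Lagrange interpolation at the nodes $m=1^2,\dots,K^2$ gives

$$\int Q_+\,d\lambda=\sum_{i=1}^Kc_i\int Q_+\,d\lambda_{i^2},\qquad|c_i|=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2 .$$

The measure $D_j\lambda$ has density $d\cdot\gamma(u-\xi e_j)$ on the slab $0\le\xi\le1/d$, where $\xi=t+\mathbf 1^{\mathsf T}u$. Further shifts only average translates of this density. For $m\ge1$, the measure $\lambda_m$ therefore lives on the positive half-space and has density at most

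$$d\sup_{v\in[0,1/d]^d}\gamma(u-v)\le d\,\gamma(u)\exp\Big(\frac1d\sum_j|u_j|\Big).$$

Write $\zeta^+\gamma$ for the density of $\sum_ic_i\lambda_{i^2}$. Negative shifts give a corresponding function $\zeta^-$ on the other half-space. The function $\zeta_t=\zeta^+-\zeta^-$ does not depend on $Q$, and

$$\mathrm E[\zeta_tQ]=\partial_t\mathrm EQ,\qquad\mathrm E\zeta_t=0,\qquad\mathrm E\zeta_t^2\le(2Kd)^2\cdot2e^2\le60K^6. \tag{24}$$

The second identity is the case $Q=1$ of the first. The last bound uses Jensen's inequality and $\mathrm Ee^{2|u_1|}\le2e^2$.

For the full array, put $t_b=\sigma(X+W_b)$ and $\zeta=\sigma\sum_b\zeta_{t_b}(U_b)$. Let $Q$ be a bounded continuous function of at most $k$ outputs. Gaussian integration by parts in $X$, followed by (24) in each block with the other blocks held fixed, gives $\mathrm E[XQ]=\mathrm E[\zeta Q]$. Hence $\Pi_kX=\Pi_k\zeta$.

Given $X$ and the $W_b$, the summands of $\zeta$ are independent and centered. Thus

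$$S_k\le\|\zeta\|^2\le60N\sigma^2K^6. \tag{25}$$

In (23) and (25), we take $N=\lceil CK/(\varepsilon\sigma)\rceil$ with $C$ large, and then $\sigma=c\,\varepsilon^2K^{-7}$ with $c$ small.

**Result 4.** *For every $k\ge1$ and $0<\varepsilon<1$, there is an array of hard and smooth limiters, with a Gaussian input of condition number at most $C(k+1)^{18}\varepsilon^{-4}$, such that at $\theta=0$*

$$1-\varepsilon\le F_Z\le F_Y\le1,\qquad S_k\le\varepsilon .$$

Taking $\varepsilon=1/5$ shows that, for large $\kappa$, any order which guarantees $F_Z-S_k\le F_Y/2$ in the setting of Result 2 is at least $c\kappa^{1/18}$.

## VI. Applications of the Error Bound

### A. Worst-Case Outputs and Minimum Fisher Information

Gaussian noise minimizes the Fisher information among models with a given mean and constant variance [1], [2]. Result 2 gives an approximate analogue after quantization.

Let $Z$ be as in Result 2, with finite alphabets and $k\ge k(\kappa,\varepsilon)$. Let $\tilde Z$ be any regular model whose marginals on every set of at most $2k$ sensors agree with those of $Z$ near the operating point. The two models have the same $S_k$, so

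$$F_{\tilde Z}\ge S_k\ge F_Z-\varepsilon F_Y .$$

Up to $\varepsilon F_Y$, the quantized Gaussian model is the least informative one compatible with these marginals.

### B. Efficiency of the Method of Moments

With independent snapshots, and under the usual identifiability and regularity conditions, the optimally weighted method of moments has asymptotic variance $1/S_k$ [4], [23]. For the hard-limited arrays of Section III-B, (19) shows that its asymptotic efficiency relative to maximum likelihood is at least $1-\varepsilon$. For fixed $\kappa$, $\tau$ and $\varepsilon$, it uses a number of statistics polynomial in $n$ and orthant probabilities of bounded dimension.

### C. Polynomial Estimation from One-Bit Measurements

Let $X$ and $W$ be independent standard Gaussian vectors. Let $H$ be any deterministic matrix of operator norm at most $\Lambda$, and observe $Z=\operatorname{sign}(HX+W)$. Then $Y=HX+W$ satisfies (A1) with $\kappa=1+\Lambda^2$.

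For a unit vector $u$, the function $f=\mathrm E[u^{\mathsf T}X\mid Y]$ is linear and has $M(f)\le1$. By Result 1, some polynomial in $Z$ of degree at most $\lceil k(1+\Lambda^2,\varepsilon)\rceil$ estimates $u^{\mathsf T}X$ with a mean squared error within $\varepsilon$ of the Bayes optimum. Polynomials of bounded degree are thus nearly optimal in Bayesian probit regression, in every direction and for every design of bounded norm.

## VII. Conclusion

For monotone devices with a well-conditioned Gaussian input, the pessimistic approximations converge to the Fisher information uniformly in the size of the array. At a fixed order they therefore also provide an upper bound. For squaring devices they can miss all of the information up to nearly linear order, and for limiters the required order grows with the condition number.

The order (5) is far too large for numerical use, and we have not determined its true growth in $\kappa$. At accuracy $1/2$, it lies between $c\kappa^{1/18}$ and $e^{C\kappa\ln\kappa}$ for large $\kappa$. Whether a polynomial order suffices remains open.
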